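# Learning Long-Range Quantum Hamiltonians from Gibbs States with Temperature-Independent Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A local quantum Hamiltonian can be learned efficiently from its Gibbs state at any fixed temperature, provided that each qubit takes part in boundedly many interactions. Away from lattices, however, the known algorithms must be told the interaction graph, and the degree of their polynomial running time grows as the temperature falls. Classical Markov random fields have neither limitation and need no degree bound. What matters there is the width $\lambda$, the largest total interaction strength at one site, in units of the temperature. We show that this is also true of quantum models. Every $k$-local Hamiltonian of width $\lambda$ on $n$ qubits, with unknown and possibly dense structure, can be learned to error $\varepsilon$ from $\lambda^{O_k(\lambda)}n^{O(k)}\varepsilon^{-2}$ copies, in a time of the same form up to logarithms. Given a circuit that prepares a purification of the state, $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$. A lower bound of $\Omega_k(e^{\lambda}n^{k-1}\varepsilon^{-2})$ copies shows that all three factors are needed.

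## 1 Introduction

A quantum system in thermal equilibrium is described by the Gibbs state $e^{-\beta H}/\operatorname{tr}e^{-\beta H}$, where $\beta$ is the inverse temperature and $H$ is a sum of terms that each act on a few qubits. Hamiltonian learning asks for the coefficients of these terms, given copies of the state. When all terms are diagonal, this is the problem of learning a Markov random field, which is well understood. Klivans and Meka (2017) learn any field of order $k$ and width $\lambda$ in time $e^{O_k(\lambda)}n^{O(k)}\mathrm{poly}(1/\varepsilon)$, with no knowledge of the graph and no sparsity. The temperature affects only the prefactor. Does anything similar hold when the terms do not commute? The classical proofs rely on the simple form of the conditional law of one spin given the others, and quantum Gibbs states have no such formula.

The first general guarantee was obtained by Anshu et al. (2021). They proved that the log-partition function of a lattice model is strongly convex, so that polynomially many copies suffice, although their estimator takes exponential time. Haah et al. (2024) found an optimal algorithm at high temperature and showed that $e^{\Omega(\beta)}$ copies are needed at low temperature.

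A major advance came when Bakshi et al. (2024) reached polynomial time at every fixed temperature, on a known graph of bounded degree. Their running time is $\mathrm{poly}(n)(1/\varepsilon)^{e^{O(\beta)}}$, which Narayanan (2024) lowered to $\mathrm{poly}(n)(1/\varepsilon)^{O(\beta^2)}$. Chen et al. (2025) then obtained nearly optimal dependence on $n$ and $\varepsilon$ for lattices, while their bound for general bounded-degree graphs is exponential in a power of $1/\varepsilon$. Among other things, they asked for near-optimal protocols for expanders and power-law interactions, for a way to learn the graph itself, and for a cost of $1/\varepsilon$ when a purification is available.

The most recent progress concerns lattices or high temperatures. Lewis et al. (2026) learn an unknown bounded-degree graph at high temperature. Bergamaschi (2026) learns the structure of a lattice Hamiltonian at any temperature, with $n^{\mathrm{poly}(\beta)}$ processing time. Wang et al. (2026) learn from metastable states, and Yang (2026) attains the optimal factor $e^{O(\beta)}$ on lattices. For general $k$-local Hamiltonians, Bluhm et al. (2026) learn the state in trace distance from polynomially many copies, but not efficiently. To our knowledge, every efficient guarantee for general noncommuting terms at low temperature assumes bounded degree. Those that hold off lattices have an exponent that grows with $\beta$.

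Here we remove both restrictions. Our algorithm assumes only a bound $\lambda$ on the width, and its cost is $\lambda^{O_k(\lambda)}n^{O(k)}\varepsilon^{-2}$, up to logarithms (Theorem 2). This covers unknown expanders, summable power laws and mean-field couplings, all with $\lambda=O(\beta)$. The time remains polynomial up to $\lambda=O(\log n/\log\log n)$, and no algorithm is polynomial once $\lambda=\omega(\log n)$. We also obtain the $1/\varepsilon$ scaling (Proposition 1). On a known lattice the earlier methods use fewer copies, logarithmically many in $n$. Without a degree bound, $n^{\Omega(k)}$ copies are necessary to recover every coefficient (Proposition 2).

The method is to corrupt the state by a local operator and to compare this move with the move that undoes it under the current model. The two balance when the model is right. When it is wrong, the imbalance gives a direction in which to correct the parameters, as in contrastive divergence (Hinton, 2002) and interaction screening (Vuffray et al., 2016). In the quantum case the corruption must be filtered in energy, or else the reverse move can be exponentially large in $n$ (Chen et al., 2023, 2025). Filtering spreads it over many qubits, where a multitude of small errors could mask a large one. Our main step is to find a norm of the error in which this masking is at most half of the signal, however many terms are involved.

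---

**Algorithm 1. Learning by filtered corruption** requires copies of $\rho$, a width bound $\lambda$ and a target accuracy $\varepsilon$. The vector field $g$, the set $\Theta$ and the constants $m,\mu,\Lambda$ are defined in Section 2.

Set $\theta\leftarrow0$, $r\leftarrow n\lambda$, $\eta\leftarrow\mu/\Lambda^2$ and $\alpha\leftarrow\mu^2/(4\Lambda^2)$.

**repeat**

- use fresh copies to estimate each coordinate of $g(\theta)$ within $\mu r/(8\sqrt m)$, and call the result $\hat g$
- replace $\theta$ by a point of $\Theta$ within $\alpha r/2$ of the Euclidean projection of $\theta-\eta\hat g$ onto $\Theta$
- replace $r$ by $(1-\alpha)r$

**until** $r\le\varepsilon$, and return $\theta$.

---

## 2 Learning Hamiltonians of Bounded Width

### 2.1 Definitions and Update Rule

A Pauli string $P$ is a tensor product of $n$ matrices from $\{\mathbb 1,X,Y,Z\}$. Its support is the set of qubits where it is not $\mathbb 1$, its weight $|P|$ is the size of its support, and $P_i$ is its factor on qubit $i$. Fix $2\le k\le n$. Let $\mathcal P$ be the set of all strings of weight between $1$ and $k$, and let $m=|\mathcal P|\le(4n)^k$. We absorb the inverse temperature into the coefficients and put

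$$H(\theta)=\sum_{P\in\mathcal P}\theta_PP,\qquad \rho_\theta=\frac{e^{-H(\theta)}}{\operatorname{tr}e^{-H(\theta)}},\qquad \Theta=\Big\{\theta\in\mathbb R^m:\ \max_i\sum_{P:\,i\in\operatorname{supp}P}|\theta_P|\le\lambda\Big\}.$$

The width bound $\lambda\ge2$ is a known integer. The set $\Theta$ is convex, and $\|H(\theta)\|\le\|\theta\|_1\le n\lambda$ on it. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Frobenius norms. The constants in $O_k$ and $\Omega_k$ depend only on $k$, and those in $O$ are absolute.

The learner receives copies of $\rho=\rho_{\theta^*}$ for an unknown $\theta^*\in\Theta$. For a current guess $\theta\in\Theta$ we write

$$H=H(\theta^*),\qquad G=H(\theta),\qquad d=\theta-\theta^*,\qquad\Delta=G-H,\qquad W(t)=e^{itG}We^{-itG}.$$

Time evolution always refers to the known Hamiltonian $G$.

We now define the corruption. Set

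$$L=160\,k\,25^k\lambda,\qquad K=L^{L/2}=\lambda^{O_k(\lambda)}.$$

For $Q\in\mathcal P$ and $z=s+it$ with $0\le s\le\frac12$, let

$$f_z(y)=\frac{e}{2\pi}\,\Gamma(1+Lz-iy),\qquad Q_z=\int_{\mathbb R}f_z(y)\,Q(y/L)\,dy .$$

When $\operatorname{Re}c>0$, the Fourier transform of $x\mapsto\exp(cx-e^x)$ is $\Gamma(c-iy)$. Fourier inversion therefore gives

$$\int f_z(y)\,e^{iy\omega/L}dy=e^{z\omega}q(\omega),\qquad q(\omega)=\exp\big(1+\omega/L-e^{\omega/L}\big).$$

Taking $\omega=0$, and then taking $\omega$ to be a difference of two eigenvalues of $G$, we obtain

$$\int f_z(y)\,dy=1,\qquad Q_z=e^{zG}Q_0e^{-zG}. \tag{1}$$

Rotating the contour in Euler's integral by one radian shows that, for $x>0$,

$$|\Gamma(x+iy)|\le(\cos1)^{-x}\,\Gamma(x)e^{-|y|}\le2^x\,\Gamma(x)e^{-|y|}.$$

Since $\Gamma\le1$ on $[1,2]$ and $2^{L/2}(L/2)!\le K$, it follows that

$$|f_{s+it}(y)|\le5e^{-|y|}\quad\text{if }s\le1/L\text{ and }|t|\le1/L, \tag{2}$$

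$$|f_s(y)|\le Ke^{-|y|}\quad\text{if }s\in\{0,\tfrac12\}. \tag{3}$$

The update direction is defined, for $P\in\mathcal P$, by

$$g_P(\theta)=\sum_{Q\in\mathcal P}\operatorname{Re}\operatorname{tr}\big(\rho\,T_Q(P)\big),$$

where $T_Q$ is the linear map

$$T_Q(A)=\int_{\mathbb R}\Big(\sec(\tfrac12+it)\,[A,Q_{1/2+it}]\,Q_{1/2+it}^\dagger-\sec(it)\,Q_{it}^\dagger\,[A,Q_{it}]\Big)dt. \tag{4}$$

From $\cos z=\cos s\cosh t-i\sin s\sinh t$ we get, on the strip $0\le s\le\frac12$,

$$\operatorname{Re}\sec z\ge\frac{\cos s}{\cosh t}>0,\qquad|\sec z|\le3e^{-|t|}. \tag{5}$$

To see what (4) measures, suppose that $G$ and $H$ are diagonal and that $Q$ flips a configuration $x$ into $x'$. The second term counts corruptions $x\to x'$. The first counts repairs $x'\to x$, weighted by the Boltzmann ratio of the model. For $A=\Delta$ their difference has expectation

$$\pi\sum_x\rho(x)\,q\big(G(x')-G(x)\big)^2\,u_x(e^{u_x}-1),\qquad u_x=\Delta(x')-\Delta(x),$$

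in which every summand is nonnegative. We will see that this positivity survives when the terms do not commute.

### 2.2 Measurement

Because $f_{s+it}(y)=f_s(y-Lt)$, we have $Q_{s+it}=\int f_s(y)\,Q(t+y/L)\,dy$. Expand the two commutators in (4). This writes $T_Q(P)$ as an integral over $(t,y,y')$ of four products of the unitaries $P$, $Q(t+y/L)$ and $Q(t+y'/L)$. By (3) and (5), each product has a known coefficient of modulus at most $3K^2e^{-|t|-|y|-|y'|}$.

Choose $Q$ and one of the four products uniformly, and draw $t,y,y'$ independently from the density $\frac12e^{-|x|}$. We obtain a random unitary $U$ and a random complex weight $w$ with

$$\sum_QT_Q(P)=\mathbb E[wU],\qquad|w|\le B:=96\,mK^2 .$$

Hence $g_P(\theta)=\operatorname{tr}(\rho M_P)$, where the Hermitian part $M_P$ of $\mathbb E[wU]$ depends only on $\theta$ and satisfies $\|M_P\|\le B$. A Hadamard test for $(w/|w|)U$ on one copy of $\rho$ returns a sign. Multiplied by $|w|$, this sign is an unbiased estimate of $g_P(\theta)$ with values in $[-B,B]$.

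The test can be implemented with bias at most $\xi/2$, for any $0<\xi<1$. We truncate $t,y,y'$ at $O(\log(B/\xi))$ and keep $O(\log(B/\xi))$ bits of them and of $w$. We then use the result of Berry et al. (2015), by which a controlled $e^{itG}$ can be implemented to error $\zeta$ with $\mathrm{poly}(m,\|\theta\|_1|t|,\log(1/\zeta))$ gates. One run thus takes time $\mathrm{poly}(m,L,\log(1/\xi))$. By Hoeffding's inequality,

$$O\big(B^2\xi^{-2}\log(1/\gamma)\big) \tag{6}$$

copies give $g_P(\theta)$ within $\xi$, with failure probability at most $\gamma\le\frac12$.

### 2.3 Locality without a Geometry

A dense Hamiltonian has no useful notion of distance, so we measure the spread of an operator by its commutators. For a Pauli string $P$, let $D_P$ be the composition of the maps $W\mapsto[P_i,W]$ over $i\in\operatorname{supp}P$. These maps commute with one another, and $D_{\mathbb 1}$ is the identity. The *influence* of $W$ is the seminorm

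$$I(W)=\sum_{P\in\mathcal P}\|D_PW\| .$$

The first lemma says that filtering changes $Q$ very little in this seminorm. Its proof is a summed form of the argument of Lieb and Robinson (1972). See Hastings and Koma (2006) for long-range versions, and Bru and de Siqueira Pedra (2017) for multiple commutators.

**Lemma 1.** *If $\theta\in\Theta$, $0\le s\le1/L$ and $|t|\le1/L$, then $I(Q_{s+it}-Q)\le\frac12$ for every $Q\in\mathcal P$.*

*Proof.* We first show that every operator $W$ satisfies

$$I(W(\tau))\le e^{\kappa|\tau|}I(W),\qquad\kappa=k7^k\lambda. \tag{7}$$

By symmetry, assume $\tau\ge0$. Fix $P\in\mathcal P$, and write $E\sim P$ if the supports of $E$ and $P$ meet. Let $G'$ be the sum of the terms of $G$ that do not meet $P$. The map $[G',\cdot]$ commutes with $D_P$, so

$$\frac{d}{d\tau}D_PW(\tau)=i[G',D_PW(\tau)]+i\sum_{E\sim P}\theta_E\,D_P[E,W(\tau)].$$

The first term generates an isometry. Duhamel's formula then gives

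$$\|D_PW(\tau)\|\le\|D_PW\|+\int_0^\tau\sum_{E\sim P}|\theta_E|\,\|D_P[E,W(u)]\|\,du. \tag{8}$$

For $E\sim P$, split $P=P'P''$ into its parts inside and outside $\operatorname{supp}E$. For any operator $V$, the product rule for commutators gives

$$\|D_P[E,V]\|=\|D_{P'}[E,D_{P''}V]\|\le2^{|P'|}\sum_{i\in\operatorname{supp}E}\|D_{E_iP''}V\| .$$

Since $P'\ne\mathbb 1$, the string $E_iP''$ again belongs to $\mathcal P$.

Now multiply by $|\theta_E|$, sum over $P$ and $E\sim P$, and collect the coefficient of $\|D_RV\|$ for a fixed $R\in\mathcal P$. A triple $(P,E,i)$ with $E_iP''=R$ is determined by three choices:

- a site $i\in\operatorname{supp}R$, of which there are at most $k$;
- a term $E$ acting on $i$, for which the weights $|\theta_E|$ sum to at most $\lambda$;
- a string $P'$ supported in $\operatorname{supp}E$, for which the weights $2^{|P'|}$ sum to at most $7^k$.

The coefficient is therefore at most $\kappa$. Summing (8) over $P$ and applying Grönwall's inequality proves (7).

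Next, if $V$ is a Pauli string, then $D_PV$ vanishes unless each factor of $P$ anticommutes with $V$, and in that case it has norm $2^{|P|}$. Thus $I(V)\le5^{|V|}$. The commutator $[G,Q]$ is a combination of strings of weight at most $2k$, with coefficients of total modulus at most $2k\lambda$. So $I([G,Q])\le2k25^k\lambda=L/80$. From $Q(\tau)-Q=i\int_0^\tau[G,Q](u)\,du$, inequality (7) and $\kappa\le L/2$, we get

$$I\big(Q(y/L)-Q\big)\le\frac{|y|}{80}\,e^{|y|/2}.$$

Finally, (1) and (2) give, for $z=s+it$,

$$I(Q_z-Q)\le\int|f_z(y)|\,I\big(Q(y/L)-Q\big)\,dy\le\frac5{80}\int|y|e^{-|y|/2}dy=\frac12.\qquad\square$$

We want to conclude that $[\Delta,Q_z]$ detects $\Delta$ about as well as $[\Delta,Q]$ does. The obvious bound on the difference involves the width of $\Delta$, which can exceed its largest coefficient by a factor of order $n^{k-1}$. Widening the filter to compensate would make $L$ grow with $n$, and the cost is exponential in $L$. We avoid this by measuring $\Delta$ through its local fields in the state $\rho$, as classical analyses do (Klivans and Meka, 2017).

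Write $P\sqsubseteq E$ if $E$ agrees with $P$ on $\operatorname{supp}P$, and let $E/P$ be the remaining part of $E$. Define

$$\|A\|_\rho=\|A\rho^{1/2}\|_2,\qquad\partial_P\Delta=\sum_{E\in\mathcal P:\,P\sqsubseteq E}d_E\,(E/P),\qquad a=\max_{P\in\mathcal P}\|\partial_P\Delta\|_\rho .$$

We have $\|\mathbb 1\|_\rho=1$ and $\|A'A\|_\rho\le\|A'\|\,\|A\|_\rho$. There is no such inequality for multiplication on the right, so the local fields must stand on the right in every identity below.

**Lemma 2.** *For $\theta$ and $z=s+it$ as in Lemma 1,*

$$\frac{\|d\|_1}{2^km}\le a\le2\max_{Q\in\mathcal P}\|[\Delta,Q_z]\|_\rho .$$

*Proof.* For a single-qubit Pauli matrix $\sigma$ we have $\sigma W=W\sigma+[\sigma,W]$. Moving the factors of a string $E$ past $W$ one at a time gives $EW=\sum_{P\sqsubseteq E}(D_PW)(E/P)$, in which the term $P=\mathbb 1$ is $WE$. Consequently

$$[\Delta,W]=\sum_{P\in\mathcal P}(D_PW)\,\partial_P\Delta,\qquad\text{and so}\qquad\|[\Delta,W]\|_\rho\le I(W)\,a. \tag{9}$$

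In the other direction, fix $P\in\mathcal P$. Let $Q$ be uniform over the $4^{|P|}$ strings supported in $\operatorname{supp}P$, and define the sign $\chi(Q)$ by $QPQ=\chi(Q)P$. By orthogonality of characters, $\mathbb E\chi(Q)=0$. Likewise, $\mathbb E[\chi(Q)QEQ]$ equals $E$ if $P\sqsubseteq E$ and vanishes otherwise. Since $Q[\Delta,Q]=Q\Delta Q-\Delta$,

$$P\,\partial_P\Delta=\mathbb E\big[\chi(Q)\,Q[\Delta,Q]\big].$$

The matrices $P$ and $Q$ are unitary, so $a\le\max_{Q\in\mathcal P}\|[\Delta,Q]\|_\rho$. Applying (9) to $W=Q_z-Q$ and using Lemma 1, we obtain

$$a\le\max_Q\|[\Delta,Q_z]\|_\rho+\frac a2,$$

which is the upper bound.

For the lower bound, inclusion–exclusion gives

$$d_P\,\mathbb 1=\sum_{E\in\mathcal P:\,P\sqsubseteq E}(-1)^{|E|-|P|}(E/P)\,\partial_E\Delta .$$

Indeed, the coefficient of $d_F(F/P)$ on the right is $\sum_{P\sqsubseteq E\sqsubseteq F}(-1)^{|E|-|P|}$, which vanishes unless $F=P$. Hence $|d_P|\le a\cdot\#\{E\in\mathcal P:P\sqsubseteq E\}$. Each $E$ has at most $2^k$ substrings, so summing over $P$ gives $\|d\|_1\le2^kma$. $\square$

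### 2.4 Convergence

We now show that the update measures the commutators of Lemma 2. The positivity in the next lemma is a form of the entropy production inequality of Spohn (1978). Bergamaschi et al. (2025) expressed the entropy production of the sampler of Chen et al. (2023) as an integral of squared commutators, and stationarity tests were applied to learning by Bergamaschi (2026) and Yang (2026). We give a direct derivation for our filter.

**Lemma 3.** *Let $H$ be any Hermitian matrix, $\rho=e^{-H}/\operatorname{tr}e^{-H}$ and $\Delta=G-H$. Then, with $z=s+it$,*

$$\operatorname{Re}\operatorname{tr}\big(\rho\,T_Q(\Delta)\big)=2\int_0^{1/2}\!\!\int_{\mathbb R}\operatorname{Re}(\sec z)\,\big\|\rho^s[\Delta,Q_z]\rho^{1/2-s}\big\|_2^2\,dt\,ds\ \ge0 .$$

*Proof.* By (1), the matrix function $F(z)=\rho^zQ_z\rho^{1/2-z}$ extends to an entire function. Since $\log\rho+G$ differs from $\Delta$ by a scalar,

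$$F'(z)=\rho^z[\Delta,Q_z]\rho^{1/2-z}.$$

Let

$$h(z)=\operatorname{tr}\big(F(z)^\dagger F'(z)\big)=\operatorname{tr}\big(\rho^{1-2s}Q_z^\dagger\,\rho^{2s}[\Delta,Q_z]\big).$$

This equals $\operatorname{tr}(\rho\,Q_z^\dagger[\Delta,Q_z])$ when $s=0$, and $\operatorname{tr}(\rho\,[\Delta,Q_z]Q_z^\dagger)$ when $s=\frac12$. The operator $\partial_s+i\partial_t$ annihilates holomorphic functions and maps $F^\dagger$ to $2(F')^\dagger$. Therefore

$$(\partial_s+i\partial_t)\big(h(z)\sec z\big)=2\,\|F'(z)\|_2^2\,\sec z .$$

Integrate this over the strip. Both $h$ and $F'$ are bounded there, because $t$ enters only through unitary matrices. By (5), the $\partial_t$ term integrates to zero, while the $\partial_s$ term gives $\operatorname{tr}(\rho T_Q(\Delta))$. The unitaries $\rho^{\pm it}$ do not affect $\|F'(z)\|_2$. Taking real parts gives the identity, and (5) gives its sign. $\square$

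**Theorem 1.** *Let $\mu=(4^{k+1}m^2nL^2)^{-1}$ and $\Lambda=mB$. For all $\theta,\theta^*\in\Theta$,*

$$\langle g(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|_2^2\qquad\text{and}\qquad\|g(\theta)\|_2\le\Lambda\|\theta-\theta^*\|_2 .$$

*Proof.* By linearity, $\langle g(\theta),d\rangle=\sum_Q\operatorname{Re}\operatorname{tr}(\rho T_Q(\Delta))$. The integrand in Lemma 3 is nonnegative, so we may keep only the rectangle $0\le s\le1/(nL)$, $|t|\le1/L$. Its area is $2/(nL^2)$, and $\operatorname{Re}\sec z\ge\frac12$ on it.

Work in an eigenbasis of $\rho$, with eigenvalues $p_j$. Any two of them have ratio at least $e^{-2\|H\|}\ge e^{-2n\lambda}$. On the rectangle, every matrix $A$ therefore satisfies

$$\|\rho^sA\rho^{1/2-s}\|_2^2=\sum_{i,j}|A_{ij}|^2p_j\,(p_i/p_j)^{2s}\ge e^{-4\lambda/L}\|A\|_\rho^2\ge\tfrac12\|A\|_\rho^2 .$$

By Lemma 2, $\sum_Q\|[\Delta,Q_z]\|_\rho^2\ge a^2/4$ at every point of the rectangle. Combining these bounds and using the other half of Lemma 2,

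$$\langle g(\theta),d\rangle\ge2\cdot\frac2{nL^2}\cdot\frac12\cdot\frac12\cdot\frac{a^2}4=\frac{a^2}{4nL^2}\ge\mu\|d\|_1^2\ge\mu\|d\|_2^2 .$$

For the second claim, apply Lemma 3 with $G-\tau P$ in place of $H$, and call the corresponding Gibbs state $\sigma_\tau$. It gives $\tau\operatorname{tr}(\sigma_\tau M_P)\ge0$ for all real $\tau$. Letting $\tau\to0$ from both sides shows that $\operatorname{tr}(\rho_\theta M_P)=0$. Thus

$$|g_P(\theta)|=\big|\operatorname{tr}\big((\rho-\rho_\theta)M_P\big)\big|\le B\|\rho-\rho_\theta\|_1 . \tag{10}$$

The quantum Pinsker inequality, applied in both directions, gives

$$\|\rho-\rho_\theta\|_1^2\le\operatorname{tr}\big((\rho-\rho_\theta)(\log\rho-\log\rho_\theta)\big)=\operatorname{tr}\big((\rho-\rho_\theta)\Delta\big). \tag{11}$$

Hence $\|\rho-\rho_\theta\|_1\le\|\Delta\|\le\sqrt m\,\|d\|_2$. With (10), this gives $\|g(\theta)\|_2\le mB\|d\|_2$. $\square$

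Theorem 1 holds on all of $\Theta$, so no warm start is needed. It also makes no reference to a mixing time, and the algorithm never prepares the Gibbs state of its guess.

**Theorem 2.** *Let $\theta^*\in\Theta$ and $\varepsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^*\|_2\le\varepsilon$. It uses*

$$\lambda^{O_k(\lambda)}\,n^{O(k)}\,\varepsilon^{-2}\log(1/\delta)$$

*copies of $\rho$, measured one at a time. Its total quantum and classical running time is $\lambda^{O_k(\lambda)}n^{O(k)}\varepsilon^{-2}\,\mathrm{polylog}(1/(\varepsilon\delta))$.*

*Proof.* Let $\theta_j$ and $r_j=n\lambda(1-\alpha)^j$ be the values after $j$ rounds, let $d_j=\theta_j-\theta^*$, and let $J$ be the number of rounds. Suppose that all estimates have the required accuracy. We show by induction that $\|d_j\|_2\le r_j$, which is true for $j=0$.

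Theorem 1 and the choice of $\eta$ give

$$\|d_j-\eta g(\theta_j)\|_2^2\le(1-2\eta\mu+\eta^2\Lambda^2)\|d_j\|_2^2=(1-4\alpha)\|d_j\|_2^2\le(1-2\alpha)^2r_j^2 .$$

The estimation error adds at most $\eta\mu r_j/8=\alpha r_j/2$ to the distance. Exact projection onto $\Theta$ does not increase the distance to $\theta^*$, and its approximation adds at most $\alpha r_j/2$. Hence $\|d_{j+1}\|_2\le(1-\alpha)r_j=r_{j+1}$, and the output has error at most $r_J\le\varepsilon$.

In round $j=J-\ell$, allow each coordinate a failure probability of $\delta/(2m\ell^2)$. These probabilities sum to less than $\delta$. Since $r_{J-1}>\varepsilon$, we have $r_{J-\ell}>\varepsilon(1-\alpha)^{-(\ell-1)}$. By (6), the number of copies is

$$O\Big(\frac{m^2B^2}{\mu^2\varepsilon^2}\Big)\sum_{\ell\ge1}(1-\alpha)^{2(\ell-1)}\log\frac{2m\ell^2}{\delta}=O\Big(\frac{m^2B^2}{\alpha\mu^2\varepsilon^2}\log\frac m{\alpha\delta}\Big).$$

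Each of $m$, $B$, $1/\mu$ and $1/\alpha$ is at most $\lambda^{O_k(\lambda)}n^{O(k)}$. The time per copy was bounded in Section 2.2. There are $J=O(\alpha^{-1}\log(n\lambda/\varepsilon))$ projections. Each is a convex quadratic program with $O(m)$ variables and constraints, which can be solved in time polynomial in $m$ and the number of bits of precision. $\square$

If all nonzero coefficients have modulus at least $3\varepsilon$, thresholding $\hat\theta$ at $3\varepsilon/2$ recovers the interactions exactly. The state is learned too, since (11) gives $\|\rho_{\hat\theta}-\rho\|_1\le\sqrt m\,\varepsilon$. The same inequalities extend the strong convexity theorem of Anshu et al. (2021) from lattices to all models of bounded width.

**Corollary 1.** *The function $\Phi(\theta)=\log\operatorname{tr}e^{-H(\theta)}$ is strongly convex on $\Theta$, with constant $\mu^2/(mB^2)=\lambda^{-O_k(\lambda)}n^{-O(k)}$.*

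*Proof.* Theorem 1 and (10) give $\mu\|d\|_2\le\|g(\theta)\|_2\le\sqrt m\,B\|\rho-\rho_\theta\|_1$. Since $\partial\Phi/\partial\theta_P=-\operatorname{tr}(\rho_\theta P)$, inequality (11) then yields

$$\langle\nabla\Phi(\theta)-\nabla\Phi(\theta^*),d\rangle=\operatorname{tr}\big((\rho-\rho_\theta)\Delta\big)\ge\frac{\mu^2}{mB^2}\|d\|_2^2 .\qquad\square$$

If running time is ignored, a copy bound of the form in Theorem 2 therefore needs only single-qubit measurements. One estimates $\operatorname{tr}(\rho P)$ for each $P\in\mathcal P$ and returns the $\theta\in\Theta$ whose expectations are closest to the estimates.

## 3 Reducing the Cost of Precision with Purified Access

Chen et al. (2025) asked whether access to the thermofield double, the canonical purification of $\rho$, improves the cost from $1/\varepsilon^2$ to $1/\varepsilon$. The answer depends on the kind of access. Copies of the purification do not suffice, as Section 4 shows, but a circuit that prepares it does. We say that the learner has **purified access** if it can apply, as black boxes, a unitary and its inverse, where the unitary maps $|0\rangle$ to some purification of $\rho$.

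The improvement is possible because Algorithm 1 asks only for an accuracy proportional to its current error, and because its observables do not grow as that error shrinks.

**Proposition 1.** *With purified access, the guarantee of Theorem 2 can be met with*

$$\lambda^{O_k(\lambda)}\,n^{O(k)}\,\varepsilon^{-1}\log(1/\delta)$$

*calls, in time $\lambda^{O_k(\lambda)}n^{O(k)}\varepsilon^{-1}\,\mathrm{polylog}(1/(\varepsilon\delta))$.*

*Proof.* Run the test of Section 2.2 coherently, with its random bits in superposition. Given its outcome $x\in[-B,B]$, rotate a flag qubit so that it reads $1$ with probability $(1+x/B)/2$. Amplitude estimation (Brassard et al., 2002) finds the acceptance probability of a circuit within $\zeta$, with probability at least $8/\pi^2$, from $O(1/\zeta)$ uses of the circuit and its inverse. After taking a median, (6) is replaced by $O(B\xi^{-1}\log(1/\gamma))$ calls. The induction in Theorem 2 is unchanged, and the number of calls is

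$$O\Big(\frac{m^{3/2}B}{\mu\varepsilon}\Big)\sum_{\ell\ge1}(1-\alpha)^{\ell-1}\log\frac{2m\ell^2}\delta=O\Big(\frac{m^{3/2}B}{\alpha\mu\varepsilon}\log\frac m{\alpha\delta}\Big).$$

The time per call and the time for the projections are bounded as before. $\square$

## 4 Lower Bounds

Exponential dependence on the inverse temperature is known to be necessary (Haah et al., 2024). The following two-point argument shows that, without a degree bound, this factor multiplies a power of $n$. The example is classical. A field on one spin is almost cancelled by many weak couplings.

**Proposition 2.** *Let $\varepsilon\le3^{-k}/2$. Suppose that, for every $\theta^*\in\Theta$, a learner achieves $\|\hat\theta-\theta^*\|_\infty\le\varepsilon$ with probability at least $2/3$. If it receives copies of $\rho$, or even of its thermofield double, it needs $\Omega_k(e^\lambda n^{k-1}\varepsilon^{-2})$ of them. With purified access, it needs $\Omega_k(e^{\lambda/2}n^{(k-1)/2}\varepsilon^{-1})$ calls.*

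*Proof.* Choose disjoint blocks $S_1,\dots,S_{k-1}\subseteq\{2,\dots,n\}$ of size $b=\lfloor(n-1)/(k-1)\rfloor$, and let $\tanh h=\frac12$. Define

$$H_0=\frac\lambda2Z_1-h\sum_{i\ge2}Z_i,\qquad H_1=H_0+R,\qquad R=3\varepsilon\,(1+Z_1)\prod_{r=1}^{k-1}\Big(1-\frac2b\sum_{i\in S_r}Z_i\Big).$$

The operator $R$ is $k$-local, and its coefficients have total modulus at most $2\cdot3^k\varepsilon\le1$. Its constant term does not affect the Gibbs state. Both Hamiltonians thus have width at most $\lambda$. Their coefficients of $Z_1$ differ by $3\varepsilon$, so the learner must distinguish them.

The two Gibbs states are diagonal, with laws $p_0$ and $p_1$. Under $p_0$ the spins are independent, and $Z_1=1$ with probability at most $e^{-\lambda}$. Each factor in the product has mean $0$ and variance $3/b$. Hence

$$\mathbb E_0R=0,\qquad\mathbb E_0R^2\le v:=36\,\varepsilon^2e^{-\lambda}(3/b)^{k-1}.$$

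Since $|R|\le1$, we have $e^{-R}\le1-R+R^2$, so $\mathrm{KL}(p_0\|p_1)=\log\mathbb E_0e^{-R}\le v$. The thermofield doubles $\psi_j=\sum_x\sqrt{p_j(x)}\,|x,x\rangle$ therefore satisfy

$$\|\psi_0-\psi_1\|^2=\sum_x\big(\sqrt{p_0(x)}-\sqrt{p_1(x)}\big)^2\le v .$$

Their overlap is at least $1-v/2$, so $N$ copies of them are at trace distance at most $\sqrt{Nv}$. Success probability $2/3$ requires trace distance at least $1/3$, which gives $N\ge1/(9v)$.

For purified access, let $U_0$ prepare $\psi_0$. Let $U_1$ be $U_0$ followed by the plane rotation that takes $\psi_0$ to $\psi_1$. Then $\|U_0-U_1\|\le\sqrt v$, and the same holds for inverses and controlled versions. Replacing the calls one at a time (Bennett et al., 1997), we see that the final states after $T$ calls differ by at most $T\sqrt v$. Thus $T\ge1/(3\sqrt v)$. $\square$

## 5 Conclusion and Future Work

We have shown that a bound on the width is enough to learn a $k$-local quantum Hamiltonian efficiently from its Gibbs state. No graph, geometry or sparsity is required, and the temperature enters only through a prefactor. The number of copies needed is $e^{\tilde\Theta_k(\lambda)}n^{\Theta(k)}\varepsilon^{-2}$, and the number of calls with purified access is $e^{\tilde\Theta_k(\lambda)}n^{\Theta(k)}\varepsilon^{-1}$, where the tilde hides one factor $\log\lambda$.

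That factor comes from the filter, which must decay quickly in time while staying bounded on a strip of fixed width. We do not know whether it can be removed, and we have not optimized the exponent of $n$. Two further questions remain. Classically, the terms of top weight can be learned from $e^{O_k(\lambda)}\mathrm{poly}(1/\varepsilon)\log n$ samples. Proposition 2 does not exclude a quantum counterpart for those terms, and our method does not provide one. Our efficient algorithm also simulates the guessed Hamiltonian on each copy, and it would be useful to reach the same running time with single-qubit measurements and classical computation alone.
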